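# A short NP-hardness proof for the splittable pickup and delivery problem with reloads

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kerivin, Lacroix, Mahjoub and Quilliot proved that the splittable pickup and delivery problem with reloads is NP-hard for one vehicle on a complete graph whose costs obey the triangle inequalities. We give a shorter proof in which every cost and every volume equals 1. It rests on one observation: two stops that exchange demands in both directions cannot both be visited only once. The reduction, from the stable set problem, simplifies a feedback vertex set reduction known for routing on trees.

**Keywords:** Transportation problem; pickup and delivery; reloads; NP-hardness; stable set.

## 1 Introduction

In a pickup and delivery problem, vehicles move goods between prescribed places of a network. Kerivin et al. (2008) introduced a very permissive version, the *Splittable Pickup and Delivery Problem with Reloads* (SPDPR), and showed that it is NP-hard. The purpose of this note is to prove their result with as little construction as possible.

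The network consists of a *depot* and of *stops*, joined by links that have a cost per use. A *demand* is a volume of goods to be moved from one stop to another. Identical vehicles of limited capacity leave the depot and eventually return to it, and they may repeat nodes and links. A demand may be divided into parts. Any part may be left at a stop and collected later, free of charge, which is called a *reload*. One looks for the cheapest routes that deliver all the demands.

A small example shows where the difficulty lies. Take one large vehicle, a depot $v_0$ and three stops $a,b,c$, with all links present and of cost 1. Suppose that $b$ exchanges demands in both directions with $a$, and also with $c$. The route $v_0,b,a,c,b,v_0$ delivers everything at cost 5, and visits $a$ and $c$ only once. If $a$ and $c$ also exchange demands in both directions, one of them needs a second visit, and the optimum becomes 6. Saving visits thus amounts to choosing stops that exchange nothing with one another.

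We now review the earlier hardness arguments.

Kerivin et al. (2008, Proposition 1) started from the directed Hamiltonian circuit problem. They completed the given graph with shortest-path costs, attached a depot by expensive arcs, and placed demands to and from a distinguished vertex. After setting reloads and splitting aside, they recovered a Hamiltonian circuit from any sufficiently cheap route.

A second, standard, argument regards the metric travelling salesman problem as the case where all demands start at the depot. (See Zhao and Xiao (2026) for a recent statement for the dial-a-ride problem.) In the SPDPR no demand may start at the depot, so one adds a copy of it and then shortcuts repeated visits. This argument leaves the construction of the costs to the hardness proof of the metric travelling salesman problem. It gives nothing for unit costs, where that problem is trivial.

Fanelli and Greco (2016, Theorem 3 of the full version), adapting a reduction of Guan (1998), proved that routing one uncapacitated vehicle on a tree is NP-hard. This is the work closest to ours. They placed the vertices of a directed graph at the leaves of a weighted binary tree and turned its arcs into demands. Their route visits a feedback vertex set, then the other leaves in topological order, and then the feedback vertex set again. Conversely, the leaves visited more than once meet every circuit. The three-part route and the counting of repeated visits used below come from that argument. The same ordering question arises for shortest common supersequences of two-letter words (Timkovskii, 1989).

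Our contribution is to make the demands symmetric and the costs constant. The tree, the weights, the circuits and the topological order then disappear, and each direction of the proof examines a single pair of stops. Unlike the first two arguments, the proof has no metric to build or verify, and it never modifies a solution. It also starts from a more basic problem. Karp (1972) reached both the Hamiltonian circuit and the feedback vertex set problems by a further reduction from vertex cover, the complementary form of the stable set problem. Without this step, the whole proof can be given from the satisfiability problem in less than a page.

Section 2 contains the proof and two direct extensions, and Section 3 some concluding remarks.

We close this introduction with the terminology we need. Graphs are finite and have no loops. In an undirected graph $H=(U,E)$, a set $S\subseteq U$ is *stable* if no edge has both ends in $S$. The largest size of a stable set is denoted by $\alpha(H)$.

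## 2 Complexity of the SPDPR

An instance is given by a directed graph $G=(V,A)$, called the *initial graph*, a depot $v_0\in V$, a cost $c_a\ge 0$ for each arc $a$, a fleet of vehicles of capacity $B$, and a set $P$ of demands. A demand is written $(o,d,q)$, where the origin $o$ and the destination $d$ are distinct vertices of $V\setminus\{v_0\}$ and $q$ is the volume. Arcs also have travel times, which do not enter the cost and which we always set to 1. A *route* is a closed walk from $v_0$, and a *visit* is an arrival at a stop.

We use one known fact (Karp, 1972): given a graph $H$ without isolated vertices and an integer $k$, it is NP-hard to decide whether $\alpha(H)\ge k$. Its short proof is recalled after the proposition. Since unit costs satisfy the triangle inequalities, the following statement contains Proposition 1 of Kerivin et al. (2008).

**Proposition 1** *The SPDPR with one vehicle is NP-hard on complete initial graphs, even when all costs and all volumes equal 1.*

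**Proof:** Let $H=(U,E)$ have $n\ge 2$ vertices, none of them isolated. Let $G$ be the complete directed graph on $U\cup\{v_0\}$ with all costs equal to 1. For each edge $uv\in E$, create the demands $(u,v,1)$ and $(v,u,1)$. Take one vehicle of capacity $B=2|E|$, so that it can never be overloaded. This instance is built in polynomial time, so it suffices to show that its minimum cost is

$$2n+1-\alpha(H). \tag{1}$$

Let $S$ be a maximum stable set. Consider the route

$$v_0,\quad U\setminus S,\quad S,\quad U\setminus S,\quad v_0,$$

where each of the three blocks is visited in any order. Its cost is $2n+1-|S|$. A demand whose origin is outside $S$ is loaded in the first block and delivered in the second or the third. A demand whose origin is in $S$ has its destination outside $S$, so it is loaded in the second block and delivered in the third. Hence the minimum cost is at most (1).

Conversely, consider any solution. It visits every stop, since every stop is the origin of a demand. Let $S$ be the set of stops visited exactly once. If $u,v\in S$ and $u$ is visited first, then the vehicle never comes to $u$ after reaching $v$. So nothing is delivered from $v$ to $u$, with or without reloads and splitting, and therefore $uv\notin E$. Thus $S$ is stable. Each visit costs 1, and so does the final return to the depot. The cost is then at least

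$$|S|+2(n-|S|)+1\ \ge\ 2n+1-\alpha(H). \qquad\square$$

For completeness, here is the classical reduction behind the fact quoted above (Karp, 1972, stated there for cliques). Take a formula in conjunctive normal form with $k\ge1$ nonempty clauses. By repeating a literal if necessary, give each clause at least two literal occurrences. Let $H$ have one vertex per occurrence, and join two occurrences if they lie in the same clause or are negations of each other. No vertex is isolated. A stable set of size $k$ is a choice of one occurrence per clause with no two contradictory, and such a choice exists exactly when the formula is satisfiable. Proposition 1 therefore depends only on the NP-hardness of satisfiability in conjunctive normal form (Cook, 1971).

The argument also does not depend on the number of vehicles.

**Proposition 2** *For every fleet size $f\ge1$, the SPDPR with $f$ available vehicles is NP-hard on complete initial graphs, even when all costs and all volumes equal 1.*

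**Proof:** We show that the instance above still has minimum cost (1). The upper bound is attained by using one vehicle. For the lower bound, let $S$ be the set of stops visited exactly once by the fleet as a whole. Suppose that distinct stops $u,v\in S$ are visited at times $t_u\le t_v$. Goods originating at $v$ cannot leave before time $t_v$, so they cannot reach $u$ before time $t_v+1$. No vehicle arrives at $u$ that late, and hence $uv\notin E$. So $S$ is stable, and the count of visits is unchanged. □

Kerivin et al. (2008) also noted that feasibility under a time limit is NP-hard, which follows from the same instance. With one vehicle and unit travel times, the duration of a route is at least its cost, with equality if the vehicle never waits. A solution of total duration at most $2n+1-k$ thus exists if and only if $\alpha(H)\ge k$.

## 3 Concluding remarks

We have proved that the SPDPR is NP-hard for one vehicle on a complete graph with unit costs, by showing that the stops visited only once form a stable set. All the numbers in the reduction are polynomially bounded, so the hardness is strong. The lower bound in (1) allows reloads and splitting, whereas the route attaining it uses neither. The result therefore persists if either operation is forbidden, provided that stops may still be revisited. The requirement that goods be collected before they are delivered is enough to make the problem hard, even when all links are alike and the capacity is never restrictive.

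## References and Notes

1 Cook, S.A. (1971) 'The complexity of theorem-proving procedures', *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, pp.151–158.

2 Fanelli, A. and Greco, G. (2016) 'Ride sharing with a vehicle of unlimited capacity', *Proceedings of MFCS 2016*, LIPIcs, Vol. 58, pp.36:1–36:14. Full version: arXiv:1507.02414.

3 Guan, D.J. (1998) 'Routing a vehicle of capacity greater than one', *Discrete Applied Mathematics*, Vol. 81, pp.41–57.

4 Karp, R.M. (1972) 'Reducibility among combinatorial problems', in Miller, R.E. and Thatcher, J.W. (Eds.), *Complexity of Computer Computations*, Plenum Press, pp.85–103.

5 Kerivin, H.L.M., Lacroix, M., Mahjoub, A.R. and Quilliot, A. (2008) 'The splittable pickup and delivery problem with reloads', *European Journal of Industrial Engineering*, Vol. 2, No. 2, pp.112–133.

6 Timkovskii, V.G. (1989) 'Complexity of common subsequence and supersequence problems and related problems', *Cybernetics*, Vol. 25, pp.565–580.

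7 Zhao, J. and Xiao, M. (2026) 'Approximation and inapproximability of non-preemptive dial-a-ride', arXiv:2610.30021.
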